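# A meta-modal logic for bisimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study modalities $[b_\Phi]$ that quantify over all worlds bisimilar to the current one with respect to a finite set $\Phi$ of atoms. They are interpreted by the *largest* bisimulation, not by a given one. The language also has the universal modality and fixed points, with the restriction that no fixed-point variable occurs free under a universal or bisimilarity modality. We prove three results. First, models of the modal $\mu$-calculus can be shrunk, inside all classes of a given partition at once, without making distinct worlds bisimilar. Second, if the sets $\Phi$ form a chain of $r\geq1$ sets under inclusion, the logic has the finite model property and its satisfiability problem is $(r+1)$-NEXPTIME-complete. Third, if two of the sets are incomparable, satisfiability is undecidable. Both lower bounds use the universal modality but no fixed points.

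## 1 Introduction

Modal languages describe relational structures. They can also describe the notions by which modal logicians compare such structures. Burrieza, Soler-Toscano and Yuste-Ginel [6] call this second enterprise *meta-modal logic*. They introduce an operator $[b]$ for a given bisimulation between two Kripke models, axiomatise the resulting logic, and prove it PSPACE-complete. The last of their open challenges is a modal study of *bisimilarity*, the largest bisimulation.

Bisimilarity is the notion that expresses sameness of behaviour, and it is much harder to control than a given bisimulation. Being a bisimulation is a local condition, and whoever builds a model may link as few worlds as is convenient. Bisimilarity leaves no such choice. Two worlds that happen to behave alike are linked, however far apart they lie. To satisfy a formula one must therefore keep worlds apart, which filtration and the usual automata constructions do not do.

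Earlier modal approaches avoid this difficulty. Bisimulation quantifiers [8, 11] range over all bisimilar models, so accidental coincidences within one model play no role. Expanding products of modal logics [15] impose forth and back conditions, but not maximality.

We take a modality $[b_\Phi]$ for each member of a finite family of finite sets of atoms. Each $\Phi$ can be read as what some observer is able to see. We add these modalities to the $\mu$-calculus with the universal modality, applying them and the universal modality to sentences only. We then determine the complexity of satisfiability for every nonempty family.

- For a chain of $r$ sets, the logic has the finite model property and is $(r+1)$-NEXPTIME-complete. In particular, the logic of one bisimilarity relation is decidable and 2-NEXPTIME-complete.
- For every other family, it is undecidable.

The method rests on a separation theorem. It replaces a run of a parity automaton by a thin one, in which every node either belongs to an unchanged part of the old run or is bisimilar to no other node. The theorem holds relative to an arbitrary partition of the nodes. This lets us remove the bisimilarity relations of a chain one at a time.

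Section 2 collects the background, and Section 3 presents the logic. Section 4 proves the separation theorem. Section 5 treats chains, and Section 6 treats the remaining families. Section 7 discusses related work, and Section 8 concludes.

## 2 Background

We fix a denumerable set $\mathsf{At}$ of atoms, and add fresh atoms when needed.

**Definition 1 (Models).** A *model* is a Kripke model $\mathcal M=(W,R,V)$. We write $w\to v$ for $wRv$. Each edge may also carry a set of *edge atoms*, taken from a separate supply. A set of worlds is *closed* if it contains all successors of its members. Paths may have length zero.

Edge atoms are needed only for an induction. Our lower bounds do not use them.

**Definition 2 (Bisimilarity).** A *$\Phi$-bisimulation* is a relation $Z$ such that, whenever $wZv$:

1. $w$ and $v$ agree on the atoms in $\Phi$;
2. every successor of $w$ is related to a successor of $v$ (*forth*);
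3. every successor of $v$ is related to a successor of $w$ (*back*).

Edge atoms are ignored. The largest $\Phi$-bisimulation on a model is written $\sim_\Phi$.

We use the following standard facts [3]. If $f$ is a bounded morphism preserving the atoms in $\Phi$, then $w\sim_\Phi v$ iff $f(w)\sim_\Phi f(v)$. In particular, whether two worlds are bisimilar can be decided in any closed submodel containing them. The map onto $\mathcal M/{\sim_\Phi}$ is such a bounded morphism, and $\sim_\Phi$ is the identity on this quotient.

**Definition 3 (Pure formulas).** *Pure formulas* $A$ and their *edge formulas* $\alpha$ are given by
$$A::=p\mid X\mid\neg A\mid A\land A\mid\square\alpha\mid\mu_i(X_1,\dots,X_m).(A_1,\dots,A_m),$$
$$\alpha::=e\mid A\mid\neg\alpha\mid\alpha\land\alpha .$$
Here $p$ is an atom and $e$ an edge atom. The last formula denotes the $i$-th component of a simultaneous least fixed point, and the variables $X_j$ must occur positively. An edge satisfies $e$ if it carries $e$, and satisfies $A$ if its target does. A world satisfies $\square\alpha$ if all its outgoing edges satisfy $\alpha$. A *sentence* has no free variables.

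Without edge atoms, this is the modal $\mu$-calculus. The other connectives, $\lozenge$ and $\nu$ are defined as usual.

**Definition 4 (Graphs).** A *graph* is a model without edge atoms in which every node has a *state*, taken from a finite set. Every state has a natural number as its *priority*. The graph is *accepting* if, on every infinite path, the highest priority occurring infinitely often is even.

Our upper bounds rely on two known theorems.

**Theorem 1 (Positional determinacy [19]).** *In a parity game with finitely many priorities, on an arena of any size, each player has one positional strategy that wins from all her winning positions.*

**Theorem 2 (Disjunctive automata [13], [14, Section 5]).** *Let $A$ be a pure sentence of length $s$ without edge atoms. There are $2^{\mathrm{poly}(s)}$ states with priorities, an initial state $q_I$, and a set $\Delta$ of triples with the following properties. Call an accepting graph a* run *if, at each node, $\Delta$ contains the triple formed by its state, the set of atoms of $A$ true there, and the set of states of its successors.*

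1. *In every run, $A$ is true at all nodes with state $q_I$.*
2. *For every model $\mathcal M$ there is a run whose nodes are pairs $(w,q)$, with state $q$ and the atoms of $w$. It contains $(w,q_I)$ whenever $\mathcal M,w\models A$, and its first projection is a bounded morphism.*

This is the equivalence of $A$ with a disjunctive automaton, phrased in terms of runs. The run in item 2 is the graph of a positional winning strategy in the acceptance game. The bound in [14] is proved for parity formulas, and so covers simultaneous fixed points.

## 3 A modal logic for bisimilarity

### 3.1 Syntax

**Definition 5.** Let $\mathcal O$ be a finite family of finite sets of atoms. The language $\mathcal L_{\mathcal O}$ extends Definition 3 with formulas $[u]A$ and $[b_\Phi]A$, where $\Phi\in\mathcal O$ and $A$ is a sentence of $\mathcal L_{\mathcal O}$. The duals are $\langle u\rangle$ and $\langle b_\Phi\rangle$.

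Thus fixed points and the new modalities can be nested in each other, provided that no variable is free under a new modality.

### 3.2 Semantics

**Definition 6 (Truth).**

- $\mathcal M,w\models[u]A$ iff $\mathcal M,v\models A$ for all $v\in W$.
- $\mathcal M,w\models[b_\Phi]A$ iff $\mathcal M,v\models A$ for all $v\in W$ with $v\sim_\Phi w$.

**Example 1.** Let $p\notin\Phi$. The sentence $[u](p\to[b_\Phi]p)$ says that the observable behaviour of a world determines $p$. The sentence $[u](p\to\langle b_\Phi\rangle\neg p)$ says that this behaviour never reveals that $p$ holds. The sentence
$$[u]\lozenge\top\to(\langle u\rangle p\to\langle b_\varnothing\rangle p)$$
is valid, because the total relation on a serial model is a $\varnothing$-bisimulation. It fails if $[b_\varnothing]$ is interpreted by an arbitrary bisimulation, such as the identity.

**Remark 1.** The two-model semantics of [6], with $Z$ the largest $\Phi$-bisimulation, embeds into ours. Take the disjoint union of the two models and mark the left one with a fresh atom $l$. Such unions are described by $[u]((l\to\square l)\land(\neg l\to\square\neg l))\land\langle u\rangle(l\land\langle b_\Phi\rangle\neg l)$. The formula $[b]A$ of [6] becomes $l\to[b_\Phi](\neg l\to A)$.

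**Remark 2.** If all of $\mathsf{At}$ is observed, maximality does not change which formulas of [6] are satisfiable. By the translation given there, truth depends on $Z$ only through its domain. Make an unused atom true exactly at the left worlds outside that domain. The largest bisimulation then has the same domain as $Z$. This is why we consider finite sets $\Phi$ and allow unobserved atoms.

### 3.3 The classification

Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-NEXPTIME is nondeterministic time $\exp_k(\mathrm{poly})$.

**Theorem 3 (Classification).** *Let $\mathcal O$ be a family of $r\ge1$ distinct finite sets of atoms.*

1. *If $\mathcal O$ is a chain, every satisfiable $\mathcal L_{\mathcal O}$-sentence of length $s$ has a model with at most $\exp_{r+1}(\mathrm{poly}(s))$ worlds, and satisfiability is $(r+1)$-NEXPTIME-complete.*
2. *Otherwise, satisfiability is undecidable.*

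*The lower bounds hold for sentences without fixed points or edge atoms.*

## 4 Thin models

In this section $\Phi$ is a fixed, possibly infinite, set of *observable* atoms. Models and graphs are *coloured*: each world has one colour, taken from an arbitrary set. Bisimilarity, written $\sim$, is the largest $\Phi$-bisimulation that relates only worlds of the same colour.

**Definition 7.** The *width* of a model or graph is the supremum of the numbers of worlds of one colour. A world is *alone* if it is bisimilar to no other world. A model is *reduced* if all its worlds are alone.

The *sort* of a node of a graph is the pair of its colour and its state. Its *profile* consists of its sort, its atoms, and the set of sorts of its successors.

### 4.1 Folding

We first bound the width without regard to bisimilarity.

**Lemma 1 (Folding).** *Let $G$ be an accepting graph with at most $m$ states and at most $n$ priorities. Suppose that every node reaches the set $T$. Then there are an accepting graph $F$ of width at most $2mn$ and a profile-preserving map $o:F\to G$ such that every sort of $G$ occurs in $F$ and every node of $F$ reaches $o^{-1}(T)$.*

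*Proof.* Write $\Omega(v)$ for the priority of $v$. For $v\notin T$ choose a successor $d(v)$ closer to $T$. Let $G^\circ$ consist of the triples $(v,p,f)$, with $p$ a priority and $f\in\{0,1\}$. Each edge $v\to v'$ gives an edge $(v,p,f)\to(v',p',f')$, where

- $f'=1$ iff $v\notin T$ and $v'=d(v)$;
- $p'=\Omega(v)$ if $f=0$, and $p'=\max(p,\Omega(v))$ otherwise.

The *kind* of $(v,p,f)$ consists of the sort of $v$, $p$ and $f$. Give it rank $1$ if $f=1$, and rank $p+2$ if $f=0$.

Consider an infinite sequence of kinds that obeys the rule for $p'$. Its ranks satisfy the parity condition iff $f=0$ infinitely often and its original priorities satisfy the parity condition. This holds on all infinite paths of $G^\circ$.

Now consider the following parity game on kinds and their ranks. Eve picks a node of the current kind. Adam picks a successor, losing if there is none, and the play moves to its kind. Eve wins from every kind by always picking the node that Adam has just chosen. By Theorem 1, she has a positional strategy that wins everywhere.

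The nodes of $F$ are the kinds. If Eve's choice at $x$ is $(v,p,f)$, put $o(x)=v$, give $x$ the sort and atoms of $v$, and give it edges to the kinds of the successors of $(v,p,f)$. Profiles are preserved. Infinite paths of $F$ are plays won by Eve. Hence $F$ is accepting, and no infinite path has $f=1$ from some point on. Every node outside $o^{-1}(T)$ has a successor with $f=1$, so following such successors leads to $o^{-1}(T)$. ∎

### 4.2 Separation

**Theorem 4 (Separation).** *Let $G$ be an accepting graph with $n$ states in which distinct nodes of the same sort are never bisimilar. There are an accepting graph $H$ of width polynomial in $n$ and a map $o:H\to G$ such that:*

1. *$o$ preserves profiles, and every sort of $G$ occurs in $H$;*
2. *$G$ and $H$ have a common closed subgraph $S$, on which $o$ is the identity, and every node of $H$ outside $S$ is alone;*
3. *any two distinct bisimilar successors of a node $x$ of $H$ are successors of $o(x)$ in $G$.*

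We call $o(x)$ the *original* of $x$. The idea is that a node may be given further successors of a sort that it already sees. If many non-bisimilar nodes of that sort are available, the choice of a subset identifies the node. The main difficulty arises when these nodes must themselves be built.

*Proof.* For $\ell\geq1$ put
$$\beta=5n^2+\ell+1,\qquad t=\beta\ell,\qquad\kappa=17tn^3 .$$
Fix the least $\ell$ with $2^\ell>4n^2\kappa^2$. Then $\ell=O(\log(n+1))$, so $4n^2\kappa^2$ is polynomially bounded in $n$. It will bound the width. We divide any list of $t$ nodes into $\ell$ *blocks* of size $\beta$.

**Step 1: the unchanged part.** By Zorn's lemma, let $S$ be a maximal closed subset of $G$ with at most $2t$ nodes of each sort. It may be empty. For $v\notin S$, let $\mathrm{out}(v)$ be the set of nodes reachable from $v$ by paths that avoid $S$. The set $S\cup\mathrm{out}(v)$ is closed, so maximality gives:

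$(*)$ Some sort occurring in $\mathrm{out}(v)$ has at least $t$ nodes in $S$ or at least $t$ nodes in $\mathrm{out}(v)$.

**Step 2: stages.** We build $H$ as the union of an increasing, possibly transfinite, sequence of graphs starting with $S$. Each is closed in the later ones, is accepting, and satisfies 1–3, except that sorts may be missing. These properties pass to unions at limit stages.

Call a sort *rich* if the current graph has $t$ pairwise non-bisimilar nodes of that sort. By the hypothesis on $G$, a sort with $t$ nodes in $S$ is rich. Call a node of $G$ *open* if it lies outside $S$ and its sort is not rich. If no node is open, all sorts occur and we stop.

Otherwise we add at most $3n\kappa^2$ *new* nodes of each colour to the *old* ones. All new nodes will be alone, so old nodes outside $S$ stay alone. Every colour that receives nodes will gain a rich sort. Consequently each colour is enlarged at most $n$ times, the process ends, and the width never exceeds
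$$2tn+3n^2\kappa^2\le4n^2\kappa^2<2^\ell .$$

**Step 3: the shape of a stage.** We shall choose a set $U$ of open nodes that contains every open successor of its members. We shall also choose a *skeleton*, which is a graph of width at most $\kappa$ with the following properties.

- Each skeleton node $y$ has an original in $U$, with the same sort and atoms. The successors of $y$ have exactly the sorts of the original's successors in $U$.
- Some skeleton nodes are *targets*, and every skeleton node reaches one.

For a non-target $y$, fix a successor $d(y)$ closer to a target.

The new nodes are $t$ numbered copies of each skeleton node, with the same original. Copies of targets are called *tags*. A copy $x$ of $y$ receives the following edges.

- **(E1)** An edge to the first copy of each successor of $y$.
- **(E2)** For each sort of a successor of $o(x)$ outside $U$, an edge to one old node of that sort. First treat the sorts that are not rich: such a successor lies in $S$, and we use it. Then, for each rich sort, use a node not bisimilar to any chosen so far. This is possible because $t>n$ and bisimilar nodes have the same colour.
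- **(E3)** If $y$ is not a target, edges to a nonempty set of copies of $d(y)$ with numbers in $\{2,\dots,\ell+1\}$. Distinct new nodes of the same colour use distinct sets of numbers.

These edges give $x$ the profile of its original. Any further edge added below leads to a sort that $x$ already sees. None leads to a copy, other than the first, of a node of the form $d(y)$.

*If the tags are alone, then all new nodes are alone.* We argue by induction on the distance to a target. Let $x$ be a copy of a non-target $y$, and let $x'\sim x$. The copies of $d(y)$ are alone, so $x$ and $x'$ see the same ones. They also have the same colour. By (E3), $x'=x$.

The copies of any skeleton node then make its sort rich, as promised in Step 2. It remains to choose the skeleton, make the tags alone, and check acceptance and condition 3.

**Step 4: the case where $\mathrm{out}(v)$ contains a non-open node for every open $v$.** Let $U$ be the set of all open nodes. Within $U$, every node reaches a node that has a successor of a rich sort. Apply Lemma 1 to the subgraph $U$, with these nodes as $T$. This gives a skeleton of width at most $2n^2$, with targets $o^{-1}(T)$.

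For each rich sort $\sigma$, fix a list of $t$ pairwise non-bisimilar old nodes of that sort. The *$\sigma$-code* of a node is the set of blocks of this list all of whose members are bisimilar to old successors of the node.

Treat the tags of each colour one after another. For a tag $x$, choose a rich sort $\sigma$ of a successor of $o(x)$. Choose a nonempty set $J$ of blocks that is not the $\sigma$-code of any old node, or any previously treated tag, of the colour of $x$. There is such a $J$ because the width is below $2^\ell$. Add edges from $x$ to the members of the blocks in $J$, omitting those bisimilar to an old successor that $x$ already has. By this omission and (E2), condition 3 holds.

The other successors of $x$ number fewer than $\beta$ in each colour. So $J$ is exactly the set of blocks all of whose members are bisimilar to successors of $x$, old or new. Hence $x$ is not bisimilar to any old node. The old nodes form a closed set and every new node reaches a tag. Therefore no new node is bisimilar to an old one.

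It follows that bisimilar new nodes have the same codes. New nodes other than tags have only empty codes. Two tags of one colour differ in the code chosen for the later one. Thus the tags are alone.

An infinite path either enters the old graph and stays there, or projects to a path of the skeleton. So the new graph is accepting. All sorts of open nodes are now rich, so this stage is the last.

**Step 5: the remaining case.** Now some $\mathrm{out}(v)$ consists of open nodes. Choose such a $v$ for which the highest priority $\pi$ in $\mathrm{out}(v)$ is least, and put $U=\mathrm{out}(v)$. The set $S\cup U$ is closed.

Let $u\in U$. By the choice of $v$, the set $\mathrm{out}(u)\subseteq U$ contains a node of priority $\pi$. It has no node of a rich sort, so by $(*)$ it contains $t$ nodes of one sort. In particular, $u$ has a successor in $U$. Hence some path in $U$ visits $\pi$ infinitely often, and $\pi$ is even.

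*Cells.* We define bisimulation-invariant properties of nodes, called *cells*, by a possibly transfinite refinement. At any time the current cells partition the nodes of every graph with these colours. Initially the cells are the colours. Cells created later are *proper*.

A sort is *saturated* when its nodes in $U$ meet at least $t$ current cells. A node of $S\cup U$ is *active* if it lies in $S$ or its sort is unsaturated. Suppose that two active nodes in a cell $X$ are distinguished by a test $\tau$. Here $\tau$ is either an observable atom or the property of having a successor in a given current cell. Then replace $X$ by $X\land\tau$ and $X\land\neg\tau$. Continue for as long as possible.

The active nodes of one colour meet at most $3tn$ cells. A split in that colour either increases this number or saturates one of its $n$ sorts. Each colour is therefore split at most $3tn(n+1)\le6tn^2$ times. So limit steps are well defined, the process stops, and at most $12tn^2$ proper cells of each colour are ever created.

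At the end, *$\mathrm{out}(u)$ contains a node of a saturated sort for every $u\in U$.* Otherwise all nodes of the closed set $S\cup\mathrm{out}(u)$ are active, and lying in the same final cell is a bisimulation on this set. The $t$ nodes of one sort in $\mathrm{out}(u)$ are pairwise non-bisimilar. They would lie in distinct cells, making their sort saturated.

*The skeleton.* It has three parts.

(a) *Main nodes.* Form the graph on $U\times\{0,1\}$ with the bit included in the state. For each edge $u\to u'$ in $U$, it has the edges $(u,i)\to(u',i')$, where $i'=1$ iff $i=1$ or $u$ has priority $\pi$. Let $T$ consist of the nodes $(u,1)$ for which $U$ contains a path $u\to u'\to u''$ with $u''$ of a saturated sort. By the above, every node reaches $T$. The main nodes are those of the graph given by Lemma 1, and the targets are $o^{-1}(T)$. There are at most $4n^2$ main nodes of each colour. We keep their bits as an annotation only. For each sort $\sigma$ occurring in $U$, fix a main node $m_\sigma$ of sort $\sigma$ with bit $0$.

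(b) *Certificates.* There is a node $[X,q]$ for each proper cell $X$ ever created and each state $q$ of a node in $X\cap U$. Its original $u$ is such a node. For each successor $u'\in U$ of $u$, with state $q'$ and sort $\sigma'$, let $Y$ be the cell of $u'$ just before $X$ was created. Add an edge from $[X,q]$ to $[Y,q']$ if $Y$ is proper, and to $m_{\sigma'}$ otherwise. Creation times decrease along these edges, so there is no infinite path of certificates.

(c) *Amplifiers.* There is a node $a_\sigma$ for each sort $\sigma$ of a node $u'\in U$ that has a successor $u''\in U$ of a saturated sort. Its original is such a $u'$. It has an edge to $m_\rho$ for each sort $\rho$ of a successor of $u'$ in $U$. We also fix its *seeds*: $t$ certificates $[X_1,q],\dots,[X_t,q]$ of the sort of $u''$, where $X_1,\dots,X_t$ are distinct final cells.

The width is at most $4n^2+12tn^3+n\le\kappa$. Every skeleton node reaches a main node, and hence a target. No skeleton edge enters an amplifier.

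*The new nodes.* Apply Step 3 with two changes. Amplifiers get $2\kappa^2$ copies instead of $t$. For copies of certificates, (E2) is replaced by edges to all successors of the original in $S$. At most $\kappa t+2n\kappa^2\le3n\kappa^2$ nodes of each colour are added. Then add two more kinds of edge.

- **(E4)** Each copy of an amplifier gets edges to the first copies of its seeds in some set of blocks. Different copies use different sets of blocks.
- **(E5)** Number the tags of each colour $1,2,\dots$, continuing through all stages. There are at most $n\cdot4n^2t\le\kappa$ of them. Tag number $j$ gets edges to $2\kappa j$ copies of $a_\sigma$, where $\sigma$ is the sort of a node $u'$ as in (a).

*Every copy of $[X,q]$ lies in $X$.* We use induction on the creation time of $X$. Consider the partition just before that time. The successors of the copy meet the same cells of this partition as the successors of its original. For successors in $S$, this holds because $S$ is closed in both graphs. For copies of certificates, it is the induction hypothesis. For copies of main nodes, the cell in question is a whole colour. Now $X$ is defined by a colour, observable atoms, and tests for successors in unions of cells of this partition. The copy and its original agree on all of these.

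*The copies of an amplifier are pairwise non-bisimilar.* Of any two, one uses a block that the other does not. The first has successors in all $\beta$ final cells of that block. The second reaches these cells only through (E1)–(E3), which supply at most $2n+\ell<\beta$ successors of that colour.

*The tags are alone.* Let the *degree* of a node be the largest number of pairwise non-bisimilar successors that it has in one colour. Bisimilar nodes have equal degrees. All stages so far have been of the present kind. Apart from (E5), every node has at most $\kappa+\ell+2tn<2\kappa$ successors of each colour. So tag number $j$ has degree in $[2\kappa j,2\kappa(j+1))$, while nodes that are not tags of any stage have degree below $2\kappa$. No other node shares both the colour and the degree of a tag.

By Step 3, all new nodes are alone. Condition 3 follows from the choice of the edges to old nodes.

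*The new graph is accepting.* It suffices to consider an infinite path of new nodes. If it visits amplifiers only finitely often, it eventually projects to a path of main nodes, and Lemma 1 applies. Otherwise, after each amplifier it reaches a main node with bit $0$. Before the next amplifier it reaches a target, which has bit $1$. It therefore visits priority $\pi$ infinitely often, and $\pi$ is even and maximal in $U$. ∎

### 4.3 From graphs to models

**Theorem 5 (Thinning).** *Let $A$ be a pure sentence of length $s$ that is true throughout a coloured model $\mathcal M$. There are a coloured model $\mathcal M'$ of width at most $2^{\mathrm{poly}(s)}$ and a map $o:\mathcal M'\to\mathcal M$ such that:*

1. *$A$ is true throughout $\mathcal M'$;*
2. *$o$ preserves the atoms of a world, its colour, and the set of colours of its successors;*
3. *for each world of $\mathcal M$, some world of $\mathcal M'$ has the same colour and agrees with it on the atoms of $A$;*
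4. *if $\mathcal M$ is reduced, so is $\mathcal M'$.*

*Proof.* We may assume that $\mathcal M$ is reduced. Otherwise give each world a fresh observable atom, and erase these atoms at the end. Discard the edge atoms that do not occur in $A$.

Form a model on the pairs $(E,w)$, where $E$ is a set of edge atoms. Put $(E,w)\to(E',w')$ iff $w\to w'$ is an edge carrying exactly $E'$. The pair $(E,w)$ has the colour and atoms of $w$, and also the members of $E$, read as unobservable ordinary atoms. Edge atoms occur in $A$ only in Boolean combinations directly under a box. So $A$ is true throughout this model.

Apply Theorem 2 to $\nu X.(A\land\square X)$ and this model. We obtain a run $G$ with nodes $(E,w,q)$, which contains every $(E,w,q_I)$. Enlarge the state of each node to record which atoms and edge atoms of $A$ hold there. Since $\mathcal M$ is reduced, two nodes are bisimilar iff they have the same component $w$. Hence Theorem 4 applies.

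The resulting graph $H$ is again a run, because profiles are preserved. Keep only the nodes reachable from those with automaton state $q_I$. Then $A$ is true everywhere. It remains true when we move the edge atoms of each node onto its incoming edges.

Let $\mathcal M'$ be the quotient by $\sim$. Two distinct bisimilar nodes lie in $S$, over the same world $w$. They have the same atoms. For each edge $w\to v$, both have edges to nodes of $S$ over $v$, carrying the edge atoms of $w\to v$, and they have no other edges. By condition 3 of Theorem 4, edges from any one node to bisimilar nodes carry the same edge atoms.

Thus $\mathcal M'$ is a well-defined reduced model, and the quotient map is a bounded morphism preserving all atoms and edge atoms. This gives items 1 and 4. Items 2 and 3 follow from condition 1 of Theorem 4. ∎

## 5 Decidability and complexity

Fix a chain $\Phi_1\subsetneq\dots\subsetneq\Phi_r$. Write $\sim_k$ for $\sim_{\Phi_k}$ and $[k]$ for $[b_{\Phi_k}]$. Let $\sim_0$ be the total relation, $[0]$ the universal modality, and $\sim_{r+1}$ the identity.

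### 5.1 The upper bound

**Proposition 1.** *Let $1\le k\le r+1$, and let $A$ be a sentence of length $s$ that uses $[i]$ only for $i<k$. If $A$ is satisfiable in a model where $\sim_k$ is the identity, then it is satisfiable in such a model with at most $\exp_k(\mathrm{poly}(s))$ worlds.*

*Proof.* We use induction on $k$. Let $\mathcal M$ be the given model.

*Thinning the classes.* Colour each world by its $\sim_{k-1}$-class. If $k\le r$, take $\Phi_k$ as the observable atoms, so that $\mathcal M$ is reduced.

Let $B$ range over $A$, its subformulas $[i]C$, and their arguments $C$. Add fresh atoms $h_B$, true exactly where $B$ is. Obtain $B^\flat$ from $B$ by replacing each maximal subformula $[i]C$ by $h_{[i]C}$. Apply Theorem 5 to the pure sentence $\bigwedge_B(h_B\leftrightarrow B^\flat)$. We obtain a model $\mathcal M'$ of width at most $m=2^{\mathrm{poly}(s)}$.

For $i<k$ we have
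$$x\sim_i y\text{ in }\mathcal M'\quad\text{iff}\quad o(x)\sim_i o(y)\text{ in }\mathcal M. \tag{5.1}$$
This is trivial for $i=0$. For $i\geq1$, put $\mathcal N=\mathcal M/{\sim_{k-1}}$. The colourings of both $\mathcal M$ and $\mathcal M'$ are bounded morphisms onto $\mathcal N$ that preserve $\Phi_{k-1}$, which gives (5.1).

In particular, the $\sim_{k-1}$-classes of $\mathcal M'$ are its colours. So $\sim_k$ respects colours, and it is the identity on $\mathcal M'$ by item 4 of Theorem 5 (or by convention, if $k=r+1$).

By (5.1) and items 2 and 3 of Theorem 5, $h_{[i]C}$ holds at $x$ iff $h_C$ holds at all $y\sim_i x$. Induction on $B$ now shows that $h_B\leftrightarrow B$ holds throughout $\mathcal M'$. By item 3, $A$ is satisfiable in $\mathcal M'$. If $k=1$, there is only one colour and we are done.

*Encoding the classes.* Let $k\ge2$. Number the worlds in each class of $\mathcal M'$ by distinct numbers from $1,\dots,m$. We record $\mathcal M'$ on $\mathcal N$ using fresh symbols.

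- The atom $\mathsf{ex}_j$ says that the class has a $j$-th world.
- The atom $p_j$ says that this world satisfies $p$. Here $p\notin\Phi_{k-1}$ ranges over the atoms of $A$ and $\Phi_r$. For $p\in\Phi_{k-1}$, let $p_j$ be $p$ itself.
- On an edge between classes, the edge atom $\mathsf{to}_{ij}$ says that the $i$-th world of the source sees the $j$-th world of the target.
- For an edge atom $e$ of $A$, the edge atom $e_{ij}$ says that this edge between worlds carries $e$.

Conversely, consider any model $\mathcal N'$ in which $\sim_{k-1}$ is the identity and the following holds everywhere:
$$\bigvee_j\mathsf{ex}_j\ \land\ \bigwedge_i\Big(\mathsf{ex}_i\to\square\bigvee_j\mathsf{to}_{ij}\Big)\ \land\ \bigwedge_{i,j}\square(\mathsf{to}_{ij}\to\mathsf{ex}_j). \tag{5.2}$$
Reading the symbols as above gives a model $D(\mathcal N')$ on the pairs $(c,j)$ with $c\models\mathsf{ex}_j$. By (5.2), the first projection is a surjective bounded morphism preserving $\Phi_{k-1}$. Hence, for $i<k$, we have $(c,j)\sim_i(c',j')$ iff $c\sim_i c'$. For $i=k-1$ this means $c=c'$.

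We translate each subformula $B$ of $A$ into formulas $B_j$ such that $c\models B_j$ iff $(c,j)\models B$, whenever $(c,j)$ exists. The translation commutes with the Boolean connectives and sends $p$ to $p_j$. It replaces each fixed-point variable $X$ by variables $X_1,\dots,X_m$, solved simultaneously. The remaining clauses are
$$(\square\alpha)_j=\square\bigwedge_{j'}(\mathsf{to}_{jj'}\to\alpha_{jj'}),\qquad([k-1]B)_j=\bigwedge_{j'}(\mathsf{ex}_{j'}\to B_{j'}),$$
$$([i]B)_j=[i]\bigwedge_{j'}(\mathsf{ex}_{j'}\to B_{j'})\quad\text{for }i<k-1 .$$
Here $\alpha_{jj'}$ replaces each edge atom $e$ by $e_{jj'}$ and each formula $B$ by $B_{j'}$. Correctness follows by induction, since values at existing pairs depend only on values at existing pairs. The length of $A_j$ is $2^{\mathrm{poly}(s)}$, because each constructor multiplies the length by $O(m)$.

If $k\le r$, we must also express that $\sim_k$ is the identity on $D(\mathcal N')$. Let $(\mathsf{Sep}_{ij})$ be the least solution of
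$$\begin{aligned}X_{ij}={}&\bigvee_{p\in\Phi_k}\neg(p_i\leftrightarrow p_j)\\&\lor\ \lozenge\bigvee_{i'}\Big(\mathsf{to}_{ii'}\land\bigwedge_{j'}(\mathsf{to}_{jj'}\to X_{i'j'})\Big)\\&\lor\ \lozenge\bigvee_{j'}\Big(\mathsf{to}_{jj'}\land\bigwedge_{i'}(\mathsf{to}_{ii'}\to X_{i'j'})\Big).\end{aligned}$$
Since $\Phi_{k-1}\subseteq\Phi_k$, a $\Phi_k$-bisimulation relates only pairs with the same first component. For such relations, the three disjuncts express the failure of the three conditions in Definition 2. So, for existing pairs, $c\models\mathsf{Sep}_{ij}$ iff $(c,i)\not\sim_k(c,j)$. The required condition is therefore
$$\bigwedge_{i\ne j}(\mathsf{ex}_i\land\mathsf{ex}_j\to\mathsf{Sep}_{ij}). \tag{5.3}$$

Let $A'$ be the conjunction of $\bigvee_j(\mathsf{ex}_j\land A_j)$ with $[0](5.2)$ and, if $k\le r$, with $[0](5.3)$. It has length $2^{\mathrm{poly}(s)}$ and uses $[i]$ only for $i<k-1$. It is satisfiable in $\mathcal N$, where $\sim_{k-1}$ is the identity. By the induction hypothesis, it has such a model $\mathcal N'$ with at most $\exp_k(\mathrm{poly}(s))$ worlds. Then $D(\mathcal N')$, which is at most $m$ times larger, is as required. ∎

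The case $k=r+1$ is the model bound of Theorem 3. To decide satisfiability, guess a model of that size, compute its bisimilarity relations by partition refinement, and evaluate the sentence by fixed-point iteration. This takes nondeterministic time $\exp_{r+1}(\mathrm{poly}(s))$.

### 5.2 The lower bound

**Proposition 2.** *Satisfiability is $(r+1)$-NEXPTIME-hard, even without fixed points or edge atoms.*

*Proof.* For $n\geq2$ put $N_{r+1}=2^n$, and $N_k=N_{k+1}2^{N_{k+1}}$ for $2\le k\le r$. Let $N=N_2$ and $K=2^{N-1}\ge\exp_{r+1}(n-1)$.

We reduce from the following problem. The input is $n$ in unary, a finite set of tiles with horizontal and vertical matching relations, and a distinguished tile. The question is whether the torus $\mathbb Z_K^2$ can be tiled with the distinguished tile at the origin. This is $(r+1)$-NEXPTIME-hard by [5, Theorem 6.1.2], after building the initial row into the tiles.

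All atoms below are fresh, and all axioms are prefixed by $[0]$. Declaring an atom $p$ to be of *level* $k$ adds the axiom $p\to[k]p$. There is a level-1 atom $\mathsf{live}$. The axioms for timers and delays are asserted at live worlds only, with boxes restricted to live successors. A *live path* consists of live worlds.

*Timers and delays.* For $k=r+1,\dots,2$ we enforce the following property.

$(T_k)$ On every live path from a world satisfying $\mathsf{start}_k$, the atom $\mathsf{run}_k$ holds at steps $0,\dots,N_k-1$ and fails at step $N_k$.

For $k=r+1$, use a counter with $n+1$ bits. It is zero where $\mathsf{start}_{r+1}$ holds and is incremented cyclically along edges. The atom $\mathsf{run}_{r+1}$ says that its top bit is $0$.

Suppose $(T_{k+1})$ is enforced, where $1\le k\le r$. For Boolean combinations $P,Q,Q'$ of level-$k$ atoms, let the *delay* $P\Rightarrow_k(Q,Q')$ denote the axioms
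$$P\to\langle k\rangle(\mathsf{start}_{k+1}\land\square g),\qquad g\land\mathsf{run}_{k+1}\to Q\land\square g,\qquad g\land\neg\mathsf{run}_{k+1}\to Q',$$
with $g$ fresh. They imply that on every live path from a $P$-world, $Q$ holds at steps $1,\dots,N_{k+1}-1$ and $Q'$ holds at step $N_{k+1}$. Indeed, by forth, the path has a pointwise $\sim_k$-equivalent copy that starts at the witness of $\langle k\rangle$. Two delays can thus say that an atom takes, $N_{k+1}$ steps later, the present value of $P$.

For $2\le k\le r$, take level-$k$ atoms $\mathsf{start}_k$, $\mathsf{run}_k$, a marker $m_k$, a bit $x_k$ and a carry $c_k$. Require
$$\mathsf{start}_k\to m_k\land\mathsf{run}_k\land\neg x_k,\qquad\mathsf{start}_k\Rightarrow_k(\neg x_k,\top),\qquad m_k\Rightarrow_k(\neg m_k,m_k),\qquad m_k\to c_k .$$
Require that $x_k$ takes the present value of $x_k\oplus c_k$ after $N_{k+1}$ steps. Along live edges, with primes denoting values at the target, require
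$$\neg m_k'\to(c_k'\leftrightarrow c_k\land x_k),\qquad\mathsf{run}_k'\leftrightarrow\mathsf{run}_k\land\neg(m_k'\land c_k\land x_k).$$
Successive segments of length $N_{k+1}$ then spell $0,1,2,\dots$ in binary, and $\mathsf{run}_k$ fails at the first overflow. This is $(T_k)$.

*The torus.* Define a model $\mathcal T$ as follows. It has a *corner* for each $(i,j)\in\mathbb Z_K^2$. From this corner, a horizontal path leads to $(i+1,j)$ and a vertical path leads to $(i,j+1)$. Each has $N-1$ *inner* worlds. All these worlds are live.

The atom $m$ marks corners, and $h$ marks the inner worlds of horizontal paths. Along both paths leaving $(i,j)$, the atoms $x$ and $y$ spell $i$ and $j$, least significant bit first. The atom $c$ is the carry for incrementing $i$ on the horizontal path and $j$ on the vertical one. At corners, $h,x,y,c$ are false.

There are four more worlds, $d_2\to d_1\to d_0$ and $z\to z$, each named by an atom. Every live world sees $z$. It sees $d_0$, $d_1$, $d_2$ iff it satisfies $h$, $x$, $y$, respectively. All atoms of $\Phi_r$ are false.

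On $\mathcal T$, the relation $\sim_1$ is the identity. The live worlds are those that both reach a dead end and start an infinite path, and the other four are pairwise non-bisimilar. So bisimilar live worlds agree on $h,x,y$. Corners are recognised by having live successors with and without $h$, and their coordinates can be read off the outgoing paths. An inner world is determined by $h$, the next corner, and the distance to it.

Make the atoms describing $\mathcal T$, the tiles, and an atom $\mathsf{origin}$ level-1 atoms. Add axioms saying the following.

1. The atoms of $\Phi_1$ are false. Every world satisfies exactly one of $\mathsf{live},d_0,d_1,d_2,z$, and has successors of exactly those of these five kinds that $\mathcal T$ prescribes. Non-live worlds satisfy no further level-1 atom.
2. A corner falsifies $h,x,y,c$. It has live successors with and without $h$, and all its live successors satisfy $c$.
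3. Between inner worlds, $h$ is kept and $c'\leftrightarrow c\land((h\land x)\lor(\neg h\land y))$.
4. $m\Rightarrow_1(\neg m,m)$. After $N$ steps, $x$ and $y$ take the present values of $x\oplus(c\land h)$ and $y\oplus(c\land\neg h)$.
5. Some world satisfies $\mathsf{origin}$. Such worlds are live corners with the distinguished tile, and $\mathsf{origin}\Rightarrow_1(\neg x\land\neg y,\top)$.
6. Every live world has exactly one tile. Edges into inner worlds keep the tile. Edges into corners respect horizontal matching if their source satisfies $h$, and vertical matching otherwise.

The conjunction of all the axioms has polynomial size.

*From a model to a tiling.* Fix a world $w_0$ satisfying $\mathsf{origin}$. Relate $w$ to $v\in\mathcal T$ if some path from $w_0$ to $w$ agrees step by step, on the atoms describing $\mathcal T$, with a path from $(0,0)$ to $v$. By 1–5, an extension of either path by one edge can be matched by the other. So this relation is a $\Phi_1$-bisimulation.

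Every corner is related to some world. All worlds related to one corner are $\sim_1$-equivalent, and hence carry the same tile. This is where maximality is used. By 5 and 6, these tiles form a solution.

*From a tiling to a model.* The live worlds are the tuples $(v,\tau_2,\dots,\tau_{r+1})$, with $v$ live in $\mathcal T$ and $\tau_k\in\mathbb N$. Edges between them follow $\mathcal T$ and increase each $\tau_k$ by one. Keep $d_0,d_1,d_2$ and the edges to them.

In place of $z$, give each live world its own infinite path of $z$-worlds. For $2\le k\le r$, choose $p_k\in\Phi_k\setminus\Phi_{k-1}$. Make it true at one position of this path, given by an injective numbering of the tuples $(v,\tau_2,\dots,\tau_k)$. The atoms of $\Phi_r$ are false elsewhere.

Two live worlds are $\sim_k$-equivalent iff they agree on $v,\tau_2,\dots,\tau_k$. Agreement, extended along the $z$-paths and by the identity on the $d_i$, is a $\Phi_k$-bisimulation. Conversely, the bounded morphism onto $\mathcal T$ determines $v$ and separates live from non-live worlds, and the $z$-path determines the other components.

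Interpret the level-1 atoms according to $\mathcal T$ and the tiling, with $\mathsf{origin}$ true over $(0,0)$. At live worlds, give the atoms of timer $k$ the values they have $\tau_k$ steps after its start, with $\mathsf{start}_k$ true iff $\tau_k=0$. Make them false elsewhere.

For a delay $P\Rightarrow_k(Q,Q')$, make its atom $g$ true at a live world iff $1\le\tau_{k+1}\le N_{k+1}$ and the world ends a live path of length $\tau_{k+1}$ from a $P$-world. Resetting $\tau_{k+1}$ to $0$ supplies the witness for $\langle k\rangle$. The other two delay axioms hold because the intended property of the delay holds on all live paths. The remaining axioms hold by construction. ∎

This completes the proof of item 1 of Theorem 3.

## 6 Incomparable observations

The following proposition gives item 2 of Theorem 3.

**Proposition 3.** *If $\Phi$ and $\Psi$ are incomparable finite sets, satisfiability is undecidable for the language with $\square$, $[u]$, $[b_\Phi]$ and $[b_\Psi]$, without fixed points or edge atoms.*

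*Proof.* We reduce from tiling $\mathbb N\times\mathbb N$ [2]. Take fresh atoms for the tiles and a fresh atom $\mathsf{even}$. Assert the following at all worlds.

- There is exactly one tile, and there is a successor. All successors have the same value of $\mathsf{even}$ and a tile that matches above.
- If $\mathsf{even}$ holds, there is a $\sim_\Phi$-equivalent world without $\mathsf{even}$. All such worlds have a tile that matches on the right.
- If $\mathsf{even}$ fails, there is a $\sim_\Psi$-equivalent world with $\mathsf{even}$. All such worlds have a tile that matches on the right.

Any model contains a row $w_0\sim_\Phi w_1\sim_\Psi w_2\sim_\Phi\cdots$ in which $\mathsf{even}$ holds exactly at the even positions. Choose a successor of $w_0$ and apply forth repeatedly. This gives another such row, consisting of successors of the first. Iterating produces a tiling.

Conversely, given a tiling, take the worlds $(i,j)\in\mathbb N^2$ with their tiles and with edges $(i,j)\to(i,j+1)$. Let $\mathsf{even}$ hold iff $i$ is even. Put $P_i=\{(i+2)^m:m\ge1\}$. The shifted sets $\{x-j:x\in P_i,\ x\ge j\}$ are distinct for distinct pairs $(i,j)$. Indeed, the ratio of consecutive gaps determines $i$, and the position of any gap then determines $j$.

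Choose $p\in\Phi\setminus\Psi$ and $q\in\Psi\setminus\Phi$. At $(i,j)$, make $p$ true iff $j\in P_{\lfloor i/2\rfloor}$, and make $q$ true iff $j\in P_{\lfloor(i+1)/2\rfloor}$. The other atoms of $\Phi\cup\Psi$ are false. The $\sim_\Phi$-classes are then the pairs $\{(2i,j),(2i+1,j)\}$. The $\sim_\Psi$-classes are the pairs $\{(2i+1,j),(2i+2,j)\}$ and the singletons $\{(0,j)\}$. So all the assertions hold. ∎

## 7 Related work

The closest work in aim is [6], where the bisimulation is part of the model. With harmony for all atoms, the operator $[b]$ can there be eliminated in favour of one atom marking the domain of the bisimulation. Our setting differs in three ways: the relation is the largest one, formulas may mention unobserved atoms, and the language has global and recursive operators.

Bisimulation quantifiers [8, 11] also vary the unobserved atoms. They do so over all bisimilar models, and over arbitrary models they can be eliminated from the $\mu$-calculus [8]. Our modalities range over the worlds actually present, and they are not invariant under bisimulation. Expanding products [15] share the forth and back conditions with our logic, but have no maximality condition. The grid argument in the first half of Proposition 3 is familiar from the study of such products.

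The closest work in technique concerns tree automata with equality and disequality constraints. Counting the different trees available at a state up to a threshold goes back at least to Bogaert and Tison [4]. Charatonik [7] proved emptiness NP-complete for automata on finite trees in which equal subtrees must receive equal states. More general global constraints on finite trees are treated in [1]. On infinite trees, Landwehr and Löding [16] proved emptiness decidable for equality constraints alone. These works compare subtrees of ranked trees. Theorem 4 deals with bisimilarity, arbitrary branching and parity conditions, and its bound holds simultaneously in all colours. The last feature is what the induction in Proposition 1 needs.

Finally, nested information is a known source of decidability in distributed synthesis [17, 9], and Fiuk [10] studies the guarded fragment with nested equivalence relations. In those settings the equivalences are prescribed by an architecture or freely interpreted. Ours are determined by the behaviour of the model being sought. The timers in Proposition 2 adapt the nested counters of Stockmeyer [18] and their use in logics of knowledge and time [12].

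## 8 Conclusion

**Recap.** We have added modalities for bisimilarity over finite sets of atoms to the $\mu$-calculus with the universal modality, applying both kinds of modality to sentences. The resulting logic is decidable exactly when the sets form a chain. For a chain of $r\geq1$ sets it has the finite model property and is $(r+1)$-NEXPTIME-complete.

**Discussion.** Maximality gives the logic real power: in Proposition 2, it makes different paths through a torus arrive at the same tile. Theorem 4 shows the limit of this power. Wherever sufficiently many behaviours are available, all coincidences can be avoided, so only a thin part of a model has to be kept unchanged.

**Open challenges.** We have not given an axiom system. Our proof also does not cover fixed-point variables occurring free under $[b_\Phi]$, since the first step of Proposition 1 replaces these modalities by atoms. Without the universal modality, chains remain decidable by Theorem 3, but our lower bounds no longer apply. The exact complexity of that fragment, and its behaviour for incomparable sets, remain to be determined.

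## References

[1] L. Barguñó, C. Creus, G. Godoy, F. Jacquemard and C. Vacher. Decidable classes of tree automata mixing local and global constraints modulo flat theories. *Logical Methods in Computer Science* 9(2), 2013.

[2] R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.

[3] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[4] B. Bogaert and S. Tison. Equality and disequality constraints on direct subterms in tree automata. *STACS*, 1992.

[5] E. Börger, E. Grädel and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[6] A. Burrieza, F. Soler-Toscano and A. Yuste-Ginel. A meta-modal logic for bisimulations. arXiv:2507.15117, 2025.

[7] W. Charatonik. Automata on DAG representations of finite trees. Research report, Max-Planck-Institut für Informatik, 1999.

[8] G. D'Agostino and M. Hollenberg. Logical questions concerning the $\mu$-calculus: interpolation, Lyndon and Łoś–Tarski. *Journal of Symbolic Logic* 65, 2000.

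[9] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[10] O. Fiuk. The guarded fragment with nested equivalences. arXiv:2605.15072, 2026.

[11] T. French. Bisimulation quantified modal logics: decidability. *Advances in Modal Logic* 6, 2006.

[12] J. Y. Halpern and M. Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. *Journal of Computer and System Sciences* 38, 1989.

[13] D. Janin and I. Walukiewicz. Automata for the modal $\mu$-calculus and related results. *MFCS*, 1995.

[14] C. Kupke, J. Marti and Y. Venema. On the size of disjunctive formulas in the $\mu$-calculus. arXiv:2109.08310, 2021.

[15] A. Kurucz and M. Zakharyaschev. A note on relativised products of modal logics. *Advances in Modal Logic* 4, 2003.

[16] P. Landwehr and C. Löding. Tree automata with global constraints for infinite trees. *STACS*, 2019.

[17] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.

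[18] L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[19] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
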